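# Sparse PCA Beneath Dense Components of Arbitrary Strength: Optimal Sample Complexity and a Distributed Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $s$-sparse eigenvector of an $m\times m$ covariance matrix when up to $r$ dense eigenvectors lie above it in the spectrum. Their eigenvalues may be arbitrarily large, and the rest of the spectrum need not be flat. Let $a$ be the largest squared mass that a unit vector of the dense eigenspace puts on $s$ coordinates, and set $\kappa=a\sqrt m$ and $\ell=s\log m$. Fix $r$, the eigengap, the accuracy and $\nu>0$, and let $r<s\le m^{1/2-\nu}$. We prove that the necessary and sufficient number of Gaussian samples is, up to constant factors,
$$\ell+\kappa+\min\big\{\kappa^{1/2}\ell^{3/4},\ (\kappa^{r}\ell^{r-1})^{2/(3r-1)}\big\}.$$
Dense components of any strength therefore leave the classical sample size $s\log m$ intact if and only if $\kappa\lesssim\ell^{(r+1)/(2r)}$. We also give a convex method, implementable over time-varying digraphs, that needs $O(\ell^2)$ samples throughout this range.

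**Index Terms.** Distributed statistical learning, sparse PCA, latent factors, minimax sample complexity.

## 1. Introduction

Sparse principal component analysis (PCA) can recover an $s$-sparse leading eigenvector in dimension $m$ from about $s\log m$ samples. In many data sets, however, the leading eigenvectors are dense nuisances, such as market factors or batch effects, and the sparse component of interest lies below them.

This situation appears in the work of Sun and Scutari [1]. They propose DSparsA, a distributed algorithm for penalized learning over time-varying digraphs, and test it on
$$\max_{\|v\|\le1}\ \sum_{i=1}^I\|D_iv\|^2-\lambda G(v),\tag{1}$$
where agent $i$ holds the rows of $D_i$ and $G$ promotes sparsity. Their covariance has a dense eigenvector with eigenvalue 12, sparse eigenvectors with eigenvalues 10 and 8, and a remainder below 5. The target is the *second* eigenvector. Their theorem guarantees d-stationarity, and their experiment has many more samples than variables. This leaves open when such a target can be recovered in high dimension.

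The question poses three difficulties: i) variance does not identify the target, because other sparse directions inherit variance from the dense components; ii) with few samples, a dense component can be too weak to estimate and deflate, yet strong enough to interfere; and iii) the dense eigenvalues are unbounded, so a vector close to the target can have a large eigenvector residual.

Existing results do not cover these difficulties. The theory of sparse PCA assumes that the leading eigenspace is sparse [3–5], as does recent work beyond the spiked identity model [6]. The agnostic theory of [7] concerns explained variance rather than recovery. Factor adjustment as in [8] requires dense eigenvalues of order $m$, and the sparse-plus-low-rank analysis of [9] requires a sample size proportional to $m$. The closest phenomenon we know of is in [10], where one singular subspace of a matrix can be estimated although the other cannot.

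This paper determines the sample complexity up to constant factors, uniformly over the strengths of the dense components. For $r\ge2$ it has four phases (Table 1). The upper bound compares candidate vectors through $r$ spectral moments, and a determinant identity shows that $r$ moments suffice. The lower bound joins two coordinates by a hidden path of $r$ dense factors. The target depends on a single sign, and information about that sign decays along the path.

Several ingredients are borrowed. Regression on linear proxies for factors is used in [11], and our analysis of it rests on [12]. Moment estimation from products of independent samples is used in [13]. The lower bound adapts Wyner's soft covering [14] and the idea of information decay along a path [15]. The convex relaxation is that of [16].

## 2. Distributed Learning Model

The agents hold, in total, $N$ independent rows with law $\mathcal N(0,\Sigma)$ on $\mathbb R^m$, where $m>r\ge1$. We specify the target by the approximate location of its eigenvalue, scaled to one. Fix $\gamma\in(0,1/4]$ and $\varepsilon\in(0,1/2]$, and let $a\in(0,1]$.

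**Assumption A (On the covariance).**

- **(A1)** $\Sigma u=\mu u$ for an $s$-sparse unit vector $u$, with $|\mu-1|\le\gamma/4$. The other $m-1$ eigenvalues lie outside $(1-\gamma,1+\gamma)$.
- **(A2)** At most $r$ eigenvalues are $\ge1+\gamma$. The orthogonal projector onto the span of their eigenvectors is $P$.
- **(A3)** $\|Pv\|^2\le a\|v\|^2$ for every $s$-sparse $v$.

No bound is placed on $\|\Sigma\|$.

**Example #1 (Spread loadings).** If the dense eigenvectors have entries $O(\sqrt{\log m/m})$, as random unit vectors do with high probability, then A3 holds with $a=O(s\log m/m)$.

**Example #2 (Arbitrary loadings).** For $a=1$, A3 is void. After division by 10, the covariance in [1] satisfies Assumption A with $s=5$, $r=1$ and $\gamma=1/5$.

**Network Topology.** Agents have identifiers and exchange messages over a sequence of digraphs, as follows.

**Assumption B (On the network).** For some $B$, the union of the digraphs over each block of $B$ consecutive time slots is strongly connected.

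**Definition 1 (Sample complexity).** $N^*$ is the least $N$ for which some estimator $\hat u$ satisfies $\sin\angle(\hat u,u)\le\varepsilon$ with probability at least $3/4$, for every $\Sigma$ obeying Assumption A.

Estimators may use all the data, so lower bounds on $N^*$ apply to every distributed algorithm.

Throughout, $c$ and $C$ are positive constants depending only on $r,\gamma,\varepsilon$, and on $\nu$ in the lower bound. We write $\|v\|_\Sigma=\|\Sigma^{1/2}v\|$, $\lambda_j$ for the $j$th largest eigenvalue, and $\|V\|_1$ for the entrywise $\ell_1$ norm. Set
$$\ell=s\log m,\qquad\kappa=a\sqrt m,\qquad \Phi=\ell+\kappa+\min\big\{\kappa^{1/2}\ell^{3/4},\ (\kappa^{r}\ell^{r-1})^{2/(3r-1)}\big\}.$$

## 3. Algorithm Design

First replace every row $X$ by $(X+\xi)/\sqrt2$, with independent $\xi\sim\mathcal N(0,\mathbf I)$. This preserves $u$ and $P$ and halves $\gamma$. For the upper bounds we may therefore add $\Sigma\succeq\mathbf I/2$ to Assumption A. Call the resulting class $\mathcal S$.

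**Step 1: Damping the strong components.** Let the columns of $\Omega\in\mathbb R^{m\times k}$ be $k$ data rows. For $\Sigma\in\mathcal S$, let $H$ project orthogonally onto the range of $\Sigma^{1/2}\Omega$. Put $H^\perp=\mathbf I-H$ and
$$S=\Sigma^{1/2}H^\perp\Sigma^{1/2},\qquad\Gamma=H^\perp\Sigma H^\perp .$$
The matrix $S$ is the covariance of a fresh row $X$ given $\Omega^\top X$. It has the same eigenvalues as $\Gamma$, and $S\preceq\Sigma$. Hence
$$\lambda_j(\Gamma)\le\lambda_j(\Sigma),\qquad\lambda_{r+1}(\Gamma)\le2.\tag{2}$$
For a fresh batch of $n$ rows with sample covariance $\hat\Sigma$, define
$$\hat\Pi=\hat\Sigma\Omega(\Omega^\top\hat\Sigma\Omega)^{-1}\Omega^\top,\qquad\hat S=\tfrac n{n-k}(\mathbf I-\hat\Pi)\hat\Sigma .\tag{3}$$

**Step 2: Moments of the residual.** For a pair $z=(v,v')$ of vectors in $\mathbb R^m$, set
$$|z|^2=\|v\|_\Sigma^2+\|v'\|_\Sigma^2,\qquad d(z)=\Sigma^{1/2}v-\Sigma^{-1/2}v',\qquad M_j(z,\tilde z)=d(z)^\top\Gamma^jd(\tilde z).$$
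Then $\|d(z)\|\le3|z|$ and $d(u,\mu u)=0$. We call $z$ *sparse* if $v$ and $v'$ are supported on a common set of at most $2s$ coordinates. With $\hat b(z)=\hat Sv-(\mathbf I-\hat\Pi)v'$, independent batches $0,\dots,r$ give the estimates
$$\hat M_j(z,\tilde z)=\hat b_0(z)^\top\hat S_1\cdots\hat S_{j-1}\hat b_j(\tilde z),\qquad1\le j\le r.$$

**Step 3: Selection.** Use $r+5$ batches of size $n$. One supplies $\Omega$, one gives a sample covariance $\bar\Sigma$, two give a separate copy $\bar M_1$ of $\hat M_1$, and the rest give the $\hat M_j$. Choose a small constant $\theta$ and then large constants $C_0,C_1,C_2$, in that order. Put
$$k=\min\{m,\lfloor\theta^3n\rfloor\},\qquad L=\sqrt{m/n},\qquad\eta=\sqrt{\ell/n}.$$
Call $\Sigma\in\mathcal S$ *plausible* if the following hold, with all population quantities computed from that $\Sigma$ and the observed $\Omega$.

- **(P1)** $\|\Gamma\|\le C_0L$.
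- **(P2)** $|w^\top(\bar\Sigma-\Sigma)v|\le\theta\|w\|_\Sigma\|v\|_\Sigma$ whenever each of $v,w$ is $2s$-sparse or in the range of $\Omega$. If both are $2s$-sparse, the bound also holds with $C_0\eta$ in place of $\theta$.
- **(P3)** $|\bar M_1(z,z)-M_1(z,z)|\le C_0L\eta|z|^2$ for all sparse $z$.

Let $\mathcal C$ be the set of pairs $(u,\mu u)$ belonging to plausible matrices. Fix one plausible matrix. Let $\mathcal Z$ be a maximal $C_1\eta$-separated subset of $\mathcal C$ in that matrix's norm
$$[z]^2=|z|^2+\frac{M_1(z,z)}{1+L\eta}.$$
The estimator outputs the vector $u$ of any plausible matrix that also satisfies

- **(P4)** $|\hat M_j(z,\tilde z)-M_j(z,\tilde z)|\le C_2L^j/\sqrt n$ for all $z,\tilde z\in\mathcal Z$ and $j\le r$.

If there is none, the output is arbitrary. The conditions are semialgebraic and $\mathcal Z$ is finite (Lemma 3), so these choices can be made measurably.

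**Theorem 1.** *Fix $r,\gamma,\varepsilon$ and $\nu>0$.*

1. *For all $m,s,a$, the estimator above succeeds with $C\Phi$ samples. Thus $N^*\le C\Phi$.*
2. *If $r<s\le m^{1/2-\nu}$ and $m\ge C$, then $N^*\ge c\Phi$ for every $a\in(0,1]$.*

| Range of $\kappa=a\sqrt m$ | Order of $N^*$ |
|---|---|
| $\kappa\le\ell^{\frac{r+1}{2r}}$ | $\ell$ |
| $\ell^{\frac{r+1}{2r}}\le\kappa\le\ell^{\frac{r+5}{2r+2}}$ | $(\kappa^r\ell^{r-1})^{\frac2{3r-1}}$ |
| $\ell^{\frac{r+5}{2r+2}}\le\kappa\le\ell^{3/2}$ | $\kappa^{1/2}\ell^{3/4}$ |
| $\ell^{3/2}\le\kappa$ | $\kappa$ |

*Table 1. The phases of Theorem 1. For $r=1$ they reduce to $N^*\asymp\ell+\kappa$.*

Step 3 is an exhaustive search. In the first phase, Step 1 and a convex program suffice, with more samples.

> **Algorithm 1: Distributed factor-adjusted sparse PCA**
>
> **Data:** rows preprocessed as above; $\theta=\gamma\varepsilon^2/20$; $k=\lceil C(1+\kappa^2)\rceil$; $n=N-k$.
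>
> **[S.1]** Flood $k$ rows through the network to form $\Omega$, and remove them from the $D_i$.
>
> **[S.2]** Flood the matrices $D_i^\top D_i\Omega$. Each agent computes $\hat\Pi$ from (3) and forms $R_i=D_i(\mathbf I-\hat\Pi)^\top$.
>
> **[S.3]** Run DSparsA [1] on
> $$\min_{V\succeq0,\ \operatorname{tr}V=1}\ -\sum_{i=1}^I\frac{\langle R_i^\top R_i,V\rangle}{n-k}+\frac{2\theta}s\|V\|_1.\tag{4}$$
> **[S.4]** Output a leading eigenvector of $V$.

**Theorem 2.** *Let Assumption A hold, with $a\le c$, $m\ge C$ and $N\ge C(s^2\log m+\kappa^2)$. With probability at least $3/4$, a leading eigenvector $\hat u$ of every d-stationary solution of (4) satisfies $\sin\angle(\hat u,u)\le\varepsilon$.*

Problem (4) is convex, so its d-stationary solutions are its minimizers. It has linear local losses and a compact feasible set. Under Assumption B the floods end in finite time. With the weights and step sizes of [1], the agents' iterates then reach consensus, and their limit points solve (4) [1, Th. 1], [2].

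### 3.1. Discussion

**On the number of dense components.** The threshold for the classical sample size is $\kappa\asymp\ell$ for $r=1$, $\ell^{3/4}$ for $r=2$ and $\ell^{2/3}$ for $r=3$. Its exponent decreases to $1/2$. The number $r$ matters even without A3. For $a=1$ and $s=m^{0.4}$, one dense component requires $m^{0.5}$ samples, while two require $m^{0.55}(\log m)^{3/4}$.

**On the eigenvalue level.** The lower bound holds even when $\mu=1$ is known. If the level is unknown, running the estimator on a geometric grid of levels yields a list that contains an estimate of the target.

**On computation.** A factor $s^2$ is believed to be necessary for efficient sparse PCA even without dense components [17]. We do not claim that the term $\kappa^2$ in Theorem 2 is optimal.

## 4. Proofs

We use standard Gaussian, Wishart and net estimates without comment [18].

### 4.1. Upper bound in Theorem 1

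We take $n\ge C\ell$, so that $\eta$ is as small as required.

**Lemma 1.** *If $2r+4\le k\le m$, the true covariance satisfies $\|\Gamma\|\le C\sqrt{m/k}$ with probability at least $0.99$.*

*Proof.* We have $\Sigma^{1/2}\Omega=\Sigma G$ for a standard Gaussian $m\times k$ matrix $G$. Theorem 1.1 of [12] states that, for $2\le j\le k-2$,
$$\mathbb E\|H^\perp\Sigma\|\le\Big(1+\frac{4\sqrt{km}}{k-j-1}\Big)\lambda_{j+1}(\Sigma).$$
Take $j=r+1$ and apply Markov's inequality. ∎

If $k=m$, then $\Gamma=0$. So the true $\Sigma$ satisfies P1 with probability $0.99$. In that case (2) also gives $\|\Gamma\|_F\le C\sqrt m=CL\sqrt n$.

**Lemma 2.** *There is an event of probability at least $0.98$, contained in P1, given which the following holds for the true $\Sigma$. For fixed $z,\tilde z$, $j\le r$ and $1\le\tau\le Cn$, with probability at least $1-Ce^{-\tau}$,*
$$|\hat M_j(z,\tilde z)-M_j(z,\tilde z)|\le CL^j\sqrt{\tau/n}\,|z||\tilde z|.$$
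*The same holds for $\bar M_1$.*

*Proof.* Condition on $\Omega$. Write a batch as $G\Sigma^{1/2}$, and split the standard Gaussian matrix $G=[G_1\ G_2]$ along the ranges of $H$ and $H^\perp$. Condition also on $G_1$. The event is that P1 holds and $G_1^\top G_1\succeq n\mathbf I/4$ in every batch.

Substitution in (3) gives $\hat S=\Sigma^{1/2}H^\perp WH^\perp\Sigma^{1/2}$, where
$$(n-k)W=G_2^\top\big(\mathbf I-G_1(G_1^\top G_1)^{-1}G_1^\top\big)G_2$$
is standard Wishart with $n-k$ degrees of freedom. It also gives $\hat b(z)=\Sigma^{1/2}H^\perp\hat d(z)$, where
$$\hat d(z)=H^\perp d(z)+(W-\mathbf I)H^\perp\Sigma^{1/2}v+G_2^\top G_1(G_1^\top G_1)^{-1}H\Sigma^{-1/2}v'.$$
The last term is an isotropic Gaussian vector with coordinate variance at most $C|z|^2/n$. For a fixed unit vector $x$,
$$Wx=\frac{\chi^2}{n-k}\,x+\frac{\chi}{n-k}(\mathbf I-xx^\top)g,$$
with $\chi^2$ chi-squared with $n-k$ degrees of freedom and $g$ an independent standard Gaussian vector. Hence, for fixed unit $x,x'$ in the range of $H^\perp$, with probability at least $1-Ce^{-\tau}$,
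$$|x'^\top(W-\mathbf I)x|\le C\sqrt{\tau/n},\qquad|x^\top(\hat d(z)-d(z))|\le C\sqrt{\tau/n}\,|z|,$$
$$\|\Gamma Wx\|\le CL,\qquad\|\Gamma\hat d(z)\|\le CL|z|.$$
The second line uses $\|\Gamma\|_F+\sqrt\tau\|\Gamma\|\le CL\sqrt n$.

Now $\hat M_j=\hat d_0(z)^\top\Gamma W_1\Gamma\cdots W_{j-1}\Gamma\hat d_j(\tilde z)$. Replace its $j+1$ independent random factors by their means, one at a time, from right to left. In each difference, the second line bounds the random product on the left, P1 bounds the product on the right, and the first line supplies the factor $\sqrt{\tau/n}$. ∎

Apply Lemma 2 with $\tau=C\ell$ to $1/4$-nets of the $|\cdot|$-unit spheres on all supports. This gives P3. Condition P2 follows from sample covariance concentration on subspaces of dimensions $k+4s$ and $4s$, with a union bound over supports. So the true $\Sigma$ is plausible with probability at least $0.9$.

Let $\Sigma$ and $\tilde\Sigma$ be plausible. By P2, their squared norms agree within a factor 2 on $2s$-sparse vectors and on the range of $\Omega$. By P3, their norms $[\cdot]$ agree within a factor $C$ on sparse pairs. If $z=(v,tv)\in\mathcal C$ belongs to $\tilde\Sigma$, then $(\Sigma-t)v=(\Sigma-\tilde\Sigma)v$. Since $w^\top(\Sigma-t)v=\langle\Sigma^{1/2}w,d(z)\rangle$, P2 yields
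$$|z|\le C,\qquad\|Hd(z)\|\le4\theta,\qquad|w^\top(\Sigma-t)v|\le C\eta\|w\|_\Sigma\quad\text{for all $2s$-sparse }w.\tag{5}$$

**Lemma 3 (Few candidates).** *For plausible $\Sigma$ and $\rho\in[\eta,1]$, the set $\mathcal C$ can be split into $(C/\rho)^{r+2}$ cells of $|\cdot|$-diameter at most $C\rho$. For $C_1$ large, $\mathcal Z$ has at most $(C/\eta)^{3r+2}$ elements.*

*Proof.* Take $(v,tv)$ and $(\tilde v,\tilde t\tilde v)$ in $\mathcal C$, and let $w=v-\tilde v$. By (5),
$$w^\top(\Sigma-t)w=w^\top(\Sigma-t)v-w^\top(\Sigma-\tilde t)\tilde v+(t-\tilde t)w^\top\tilde v\ge-C(\eta+|t-\tilde t|)\|w\|_\Sigma .$$
With $\bar P=P+uu^\top$, A1 bounds the left side above by $2\|\bar P\Sigma^{1/2}w\|^2-\frac\gamma2\|w\|_\Sigma^2$. Therefore
$$\|w\|_\Sigma\le C\big(\eta+|t-\tilde t|+\|\bar P\Sigma^{1/2}w\|\big).$$
The vector $(t,\bar P\Sigma^{1/2}v)$ lies in a ball of radius $C$ and dimension at most $r+2$. Fixing it to accuracy $\rho$ gives the cells.

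For the second claim, let $Q$ project onto the top $r$ eigenvectors of $\Gamma$. By (2) and P1, $[z]^2\le C|z|^2+C\|Qd(z)\|^2/\eta$. Take $\rho=\eta$ and also fix $Qd(z)$ to accuracy $\eta^2$. The resulting cells have $[\cdot]$-diameter at most $C\eta$, so each contains at most one point of $\mathcal Z$. ∎

Choose representatives of the cells at scales $2^{-i}\ge\eta$. By Lemma 3, each $z\in\mathcal Z$ is then a telescoping sum of increments indexed by $0\le i\le\lceil\log_2(1/\eta)\rceil$. The $i$th increment has norm at most $C2^{-i}$ and takes at most $e^{C(i+1)}$ values. The set $\mathcal Z$ does not depend on the batches used for $\hat M_j$. Apply Lemma 2 to all pairs of increments at levels $i,i'$ with $\tau=C(i+i'+1)$, and sum by bilinearity. It follows that the true $\Sigma$ satisfies P1–P4 with probability at least $3/4$.

It remains to show that any two matrices satisfying P1–P4 have close targets.

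**Lemma 4 (Wrong candidates).** *Let $\Sigma$ be plausible, and put $\alpha=\max\{1/a,\lambda_r(\Sigma)\}$. If $z=(v,tv)\in\mathcal C$ and $\sin\angle(v,u)\ge\varepsilon/2$, then for all $y>0$,*
$$d(z)^\top\Gamma(\mathbf I+y\Gamma)^{-1}d(z)\ge c\min\{\alpha,1/y\}.$$

*Proof.* The vector $w=v-\langle v,u\rangle u$ is $2s$-sparse, so (5) gives $w^\top(\Sigma-t)w=w^\top(\Sigma-t)v\ge-C\eta$. Let $T=v^\top P(\Sigma-t)v$. By A1,
$$T\ge\tfrac{3\gamma}4\|(\mathbf I-P)w\|^2-C\eta,\qquad T\ge\tfrac{3\gamma}4\|Pw\|^2 .$$
Adding these gives $T\ge2c_1$, where $c_1=\gamma\varepsilon^2/32$.

Eigenvalues below $c_1\alpha$ contribute at most $c_1$ to $T$. If $\alpha=1/a$, this follows from A3. Otherwise the range of $P$ carries no such eigenvalues. Let $P_1\preceq P$ project onto the eigenvalues that are at least $c_1\alpha$. There $(\lambda-t)/\lambda\ge\gamma/2$, so $d=d(z)$ satisfies $\|P_1d\|^2\ge\gamma c_1/2$.

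For any vector $e$, write $d=Hd+H^\perp(d-e)+H^\perp e$. Then
$$\|P_1d\|\le4\theta+\|d-e\|+\big(e^\top\Gamma e/(c_1\alpha)\big)^{1/2}.$$
For small $\theta$, either $\|d-e\|\ge c$ or $e^\top\Gamma e\ge c\alpha$. The claim follows from
$$d^\top\Gamma(\mathbf I+y\Gamma)^{-1}d=\min_e\{e^\top\Gamma e+\|d-e\|^2/y\}.\qquad∎$$

**Lemma 5 ($r$ moments suffice).** *Let $q(y)=\prod_{i=1}^{2r}(1+t_iy)$ with all $t_i\ge0$. Let $\Delta(y)$ be a symmetric $2\times2$ matrix function such that $q\Delta$ and $q\det\Delta$ are polynomials of degree less than $2r$. If $\Delta_{11}\le-A$ and $\Delta_{22}\ge A>0$ on $[1,2]$, then one of the first $r$ Taylor coefficients of $\Delta$ at $0$ has norm at least $cA$.*

*Proof.* Let $T$ be the Taylor polynomial of degree $r-1$, and let $t$ be the sum of the norms of its coefficients. Since $\det(\Delta-T)=O(y^{2r})$,
$$q\det\Delta\equiv\operatorname{tr}\big(\operatorname{adj}(T)\,q\Delta\big)-q\det T\pmod{y^{2r}}.$$
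The left side has degree less than $2r$, so it is a truncation of the right side.

Let $D=\max_{[1,2]}\|\Delta\|$, so that $D\ge A$. The coefficients of $q$ are nonnegative and sum to $q(1)$, and $q(1)\le q\le4^rq(1)$ on $[1,2]$. By equivalence of norms on polynomials of degree less than $2r$, the coefficients of $q\Delta$ have norm at most $Cq(1)D$. Hence $|\det\Delta|\le C(tD+t^2)$ on $[1,2]$.

At every point of $[1,2]$, one eigenvalue of $\Delta$ is at most $-A$ and the other is at least $A$. At a point where $\|\Delta\|=D$, this gives $|\det\Delta|\ge AD$. Thus $t\ge cA$. ∎

**Completion of the proof.** Suppose that $\Sigma$ and $\tilde\Sigma$ satisfy P1–P4 and that $\sin\angle(u,\tilde u)>\varepsilon$. Choose $z_1,z_2\in\mathcal Z$ within $C_1\eta$ of $(u,\mu u)$ and $(\tilde u,\tilde\mu\tilde u)$, respectively. Then
$$\|d(z_1)\|\le C\eta,\qquad\|\tilde d(z_2)\|\le C\eta,\qquad M_1(z_1,z_1)\le C\eta^2(1+L\eta).\tag{6}$$
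Lemma 4 applies to $(\Sigma,z_2)$ and to $(\tilde\Sigma,z_1)$.

*First bound.* Lemma 4 with $y\to0$ gives $\tilde M_1(z_1,z_1)\ge c/a$. By P4 and (6),
$$c\le Ca\Big(\eta^2+L\eta^3+\frac L{\sqrt n}\Big)\le C\Big(\frac\ell n+\frac{\kappa\ell^{3/2}}{n^2}+\frac\kappa n\Big).$$
This is impossible when $n\ge C(\ell+\kappa+\kappa^{1/2}\ell^{3/4})$.

*Second bound.* Define the $2\times2$ matrix $F_{ij}(y)=d(z_i)^\top\Gamma(\mathbf I+y\Gamma)^{-1}d(z_j)$, and define $\tilde F$ likewise. Put $y_0=C_3a\eta^2$ and $A=\min\{\alpha,\tilde\alpha,1/y_0\}$. For small $\eta$ we have $A\ge1/a\ge1$. By (6), $F_{11}$ and $\tilde F_{22}$ are at most $C\eta^2/y$. For $C_3$ large, Lemma 4 therefore gives
$$(F-\tilde F)_{11}\le-cA,\qquad(F-\tilde F)_{22}\ge cA\qquad\text{on }[y_0,2y_0].$$

The matrix $F-\tilde F$ is a sum of terms $\lambda R/(1+y\lambda)$, one for each eigenvalue $\lambda$ of $\Gamma$ or $\tilde\Gamma$. Each $R$ has rank at most one, and their norms sum to at most $C$. Fix a large constant $K\ge2$, and take $\eta$ so small that $K^3y_0\le1$. We modify the sum as follows.

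- If $A\ge K$, keep only the terms of the top $r$ eigenvalues of each matrix. By (2), the dropped eigenvalues are at most 2.
- If $A<K$, then $\lambda_r(\Sigma)<K$ or $\lambda_r(\tilde\Sigma)<K$. By (2), at most $2r-1$ terms have $\lambda>K$. Replace each other term by the constant $\lambda R$.

Call the result $\Delta$, and rescale the variable so that $[y_0,2y_0]$ becomes $[1,2]$. The modification changes the values on $[1,2]$, and the first $r$ Taylor coefficients, by at most $C$ in the first case and $CK^2y_0$ in the second. Both are at most $CA/K$.

Let $q$ be the product of the retained denominators. Because $\det R=0$, no term of $\det\Delta$ contains the same factor of $q$ twice. Thus $q\det\Delta$ is a polynomial, of degree at most $2r-2$ in the first case and $2r-1$ in the second. Also $\deg(q\Delta)\le2r-1$, so Lemma 5 applies.

Up to sign, the $i$th Taylor coefficient of $F-\tilde F$ has entries $M_{i+1}-\tilde M_{i+1}$, which P4 controls. For large $K$ we obtain $cA\le C\max_{i<r}L^{i+1}y_0^i/\sqrt n$. Multiplying by $a$,
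$$c\le C\max_{0\le i<r}\frac\kappa n\Big(\frac{\kappa\ell}{n^{3/2}}\Big)^i\le C\Big(\frac\kappa n+\frac{\kappa^r\ell^{r-1}}{n^{(3r-1)/2}}\Big).$$
This is impossible when $n\ge C\big(\ell+\kappa+(\kappa^r\ell^{r-1})^{2/(3r-1)}\big)$. The two bounds together prove part 1. ∎

### 4.2. Lower bound in Theorem 1

The bound $N^*\ge c\ell$ is classical [4, 5]. Take $\Sigma=(\mathbf I+uu^\top)/2$, so that $P=0$, and apply Fano's inequality to $e^{c\ell}$ unit $s$-sparse vectors with pairwise inner products in $[0,1/2)$. For the other terms we may therefore assume $\kappa\ge\sqrt\ell$ and $\ell\le N\le\Phi$. Note that $\Phi=o(m)$.

**The hidden path.** Fix $1\le p\le r$, a small $\delta>0$ and a sign $\sigma$. Reserve coordinates 1 and 2. From the others, take disjoint blocks $Y_1,\dots,Y_{p-1},Z_1,\dots,Z_p$ of length $m'=\lfloor(m-2)/(2r)\rfloor$.

If $p\ge2$, let $s'=\lfloor(s-2)/(p-1)\rfloor$, so that $s'\ge cs$. For $1\le j<p$, choose one uniform coordinate from each of $s'$ disjoint groups of size $\lfloor m'/s'\rfloor$ in $Y_j$. Let $w_j$ equal $1/\sqrt{s'}$ on these coordinates and zero elsewhere. Set $w_0=\delta e_1$ and $w_p=\sigma\delta e_2$. Let $b_j$ be supported on $Z_j$, with independent $\mathcal N(0,\omega)$ entries, where $\omega=C_4/(a\delta^2m')$. With $\zeta=(2+(p-1)\delta^2)^{-1/2}$, put
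$$u=\zeta\Big(e_1+\sigma e_2+\delta\sum_{j=1}^{p-1}w_j\Big),\qquad u'=\zeta(e_1-\sigma e_2).$$
Given these parameters, a row is
$$X=\xi+fu+f'u'+\sum_{j=1}^p(h_{j-1}-h_j)\,b_j,\qquad h_j=\langle w_j,\xi\rangle,\tag{7}$$
where $\xi\sim\mathcal N(0,\mathbf I)$ and $f,f'\sim\mathcal N(0,1)$ are independent.

**Lemma 6.** *For $C_4$ large, $\Sigma=\frac12\operatorname{Cov}(X)$ satisfies Assumption A with target $u$ and $\mu=1$, except with probability $o(1)$ over the $b_j$.*

*Proof.* The vector $u$ is an $s$-sparse unit vector. Since $\langle w_j,u\rangle=\zeta\delta$ for all $j$, the differences $w_{j-1}-w_j$ are orthogonal to $u$. Thus $\operatorname{Cov}(X)u=2u$.

These differences span the orthogonal complement of $u$ in $E=\operatorname{span}(w_0,\dots,w_p)$. That complement contains $u'$, and $\|u'\|\le1$. So, given the $p$ variables $h_{j-1}-h_j$, the covariance of $X$ on $u^\perp$ is at most $\mathbf I$. Hence at most $p$ eigenvalues of $\operatorname{Cov}(X)$ on $u^\perp$ exceed 1.

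With probability $1-o(1)$, each $b_j$ has $\|b_j\|^2\ge\omega m'/2$ and $\|b_j\|_\infty^2\le C\omega\log m$. The Gram matrix of the differences is at least $c\delta^2\mathbf I$. So $\operatorname{Cov}(X)$ is at least $cC_4/a\ge16/a$ on the span of the $b_j$, and it has $p$ eigenvalues of at least that size. This proves A1 and A2.

Split an $s$-sparse unit vector as $v=v_1+v_2$, where $v_2$ is its part on the $Z$ blocks. Since $\operatorname{Var}\langle v_1,X\rangle\le2$, we have $\|Pv_1\|^2\le a/8$. The range of $P$ lies in $E+\operatorname{span}(b_j)$, so $\|Pv_2\|^2\le C\ell/m$. This is at most $a/4$, because $a\ge\sqrt{\ell/m}$ and $m$ is large. This proves A3. ∎

Let $\mathbb P_\sigma$ be the law of $N$ rows, averaged over the $w_j$ and $b_j$. Put
$$\beta=\omega\sqrt{m'N}\le\frac{C\sqrt N}{\kappa\delta^2}.$$

**Lemma 7.** *If $\beta,\delta\le c$, then*
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le C(p-1)\frac{N(\delta^2+\beta^2)}\ell+C\delta^2\sqrt N\,\beta^p+o(1).$$

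*Proof.* Stack the rows. Now $f,f',h_j$ are vectors in $\mathbb R^N$, and $Y_j,Z_j$ denote $N\times m'$ data blocks. We have $Y_j=\Xi_j+\zeta\delta fw_j^\top$ and $h_j=\Xi_jw_j$, with $\Xi_j$ standard Gaussian. Given $\varphi=h_{j-1}-h_j$, the columns of $Z_j$ are independent $\mathcal N(0,\mathbf I+\omega\varphi\varphi^\top)$.

*(a) The sparse vectors are invisible.* For $j=1,\dots,p-1$ in turn, we replace $(Y_j,h_j)$ by an independent standard Gaussian matrix and vector. To bound the cost of one replacement, condition on $f,f'$, the other $h_i$, and all data except $Y_j$ and $O=(Z_j,Z_{j+1})$. The marginal law of $O$ is unchanged by the replacement.

Let $R(g,O)$ be the density of $(Y_jw_j,O)$, before the replacement, relative to the product of $\mathcal N(0,\mathbf I)$ and the law of $O$. Then $\mathbb E_gR(g,O)=1$. The likelihood ratio of $(Y_j,O)$ before and after the replacement is $\mathbb E_wR(Y_jw,O)$. Let $\tau=\frac\nu2s'\log m$, so that $\tau\ge c\ell$, and let $R_\tau=R\,\mathbf 1\{R\le e^\tau\}$. The total variation cost is at most
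$$\Pr(\log R>\tau)+\tfrac12\big(\mathbb E_O\operatorname{Var}_Y\mathbb E_wR_\tau(Yw,O)\big)^{1/2}.\tag{8}$$
Here the probability is taken before the replacement, and $Y$ is standard Gaussian.

The first term of (8) is at most $(1+\mathbb E\log R)/\tau$. Moreover, $\mathbb E\log R$ equals $\zeta^2\delta^2\|f\|^2/2$ plus the mutual information between $h_j$ and $O$. The latter is at most the mean divergence of $O$ given $h_j$ from pure noise. Each $Z$ block contributes at most $m'\omega^2\|\varphi\|^4/4$ to that divergence. After averaging over the conditioning, the first term is at most $C(1+N\delta^2+N\beta^2)/\ell$.

For the second term, take independent copies $w,w'$ and put $\rho=\langle w,w'\rangle\in[0,1]$. The vectors $Yw$ and $Yw'$ are $\rho$-correlated standard Gaussians, and they are independent if $\rho=0$. Gaussian hypercontractivity [19] gives
$$\mathbb E_Y\big[R_\tau(Yw,O)R_\tau(Yw',O)\big]\le\|R_\tau(\cdot,O)\|_{1+\rho}^2\le e^{2\tau\rho}=m^{\nu s'\rho}.$$
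The variable $s'\rho$ is binomial with mean at most $Cs^2/m\le Cm^{-2\nu}$. Hence the variance in (8) is at most
$$\mathbb E\big[m^{\nu s'\rho}\mathbf 1\{\rho>0\}\big]\le\exp(Cm^{-\nu})-1=o(1).$$

After all replacements, the $Y_j$ are pure noise and the law of $(h_0,\dots,h_p,Z)$ does not depend on $\sigma$. The first two data columns are $h_0/\delta$ and $\sigma h_p/\delta$, plus independent noise whose law does not depend on $\sigma$. It remains to compare $(h_0,Z,h_p)$ with $(h_0,Z,-h_p)$.

*(b) Information decays along the path.* Condition on $\|h_j\|\le2\sqrt N$ for $0<j<p$ and on $\|h_0\|,\|h_p\|\le2\delta\sqrt N$. This costs $Ce^{-cN}$ in total variation. Since $\omega\|\varphi\|^2\le16\beta\sqrt{N/m'}$, the matrices $W_j=Z_jZ_j^\top-m'\mathbf I$ have norm at most $C\sqrt{m'N}$, except with probability $Ce^{-cN}$. Fix such a $Z$.

With $t=\omega\|\varphi\|^2$, the log-likelihood of $Z_j$ relative to pure noise is
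$$\psi_j(\varphi)=\frac{\omega\,\varphi^\top W_j\varphi}{2(1+t)}+\frac{m'}2\Big(\frac t{1+t}-\log(1+t)\Big).$$
This function is even. On $\|\varphi\|\le4\sqrt N$, differentiation gives
$$\|\nabla^2\psi_j\|\le C\omega\|W_j\|+3m'\omega^2\|\varphi\|^2\le C\beta.\tag{9}$$

Given $Z$ and $h_0$, the density of $(h_1,\dots,h_p)$ is proportional to its Gaussian prior times $\exp\sum_j\psi_j(h_{j-1}-h_j)$, on a product of balls. It is the law of a Markov chain, with kernels of the form
$$T_j(h\mid x)\propto e^{\psi_j(x-h)}U_j(h).$$
By (9), for small $\beta$ the joint law retains half the curvature of the prior. Conditioning and marginalization preserve this property, the latter by Prékopa's theorem [20]. So $T_j(\cdot\mid x)$ is $\varrho_j$-strongly log-concave, with $\varrho_j=1/2$ for $j<p$ and $\varrho_p=1/(2\delta^2)$.

A $\varrho$-strongly log-concave law $T'$ on a convex set satisfies the log-Sobolev and transport inequalities [19]
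$$\mathrm{KL}(T\|T')\le\frac1{2\varrho}\,\mathbb E_T\Big\|\nabla\log\frac{dT}{dT'}\Big\|^2,\qquad\mathcal W_2^2(T,T')\le\frac2\varrho\,\mathrm{KL}(T\|T').$$
For $T=T_j(\cdot\mid x)$ and $T'=T_j(\cdot\mid x')$, (9) bounds the gradient by $C\beta\|x-x'\|$. Thus the chains started from $h_0$ and $-h_0$ can be coupled so that
$$\mathbb E\|h_{p-1}-h'_{p-1}\|^2\le C\beta^{2p-2}\delta^2N.$$
Apply the log-Sobolev inequality to the last kernel and use joint convexity of the divergence. The laws of $h_p$ and $h_p'$ then have divergence at most $C\delta^4N\beta^{2p}$. Because the $\psi_j$ are even, $h_p'$ has the law of $-h_p$. Pinsker's inequality completes the proof. ∎

**Choice of parameters.** For small $\delta$, the vector $u$ is within $10^\circ$ of $(e_1+\sigma e_2)/\sqrt2$. These two directions are orthogonal, so an estimate within $30^\circ$ of $\pm u$ determines $\sigma$. If $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$, no test finds a uniformly random $\sigma$ with probability above $5/8$. By Lemma 6, this implies $N<N^*$.

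First take $p=1$ and $\delta$ a small constant. Lemma 7 bounds the distance by $CN/\kappa+o(1)$. Hence $N^*\ge c\kappa$, which settles the case $r=1$.

For $r\ge2$, take $p=r$ and $\delta^2=c_2\ell/N$, with $c_2$ small. Then $\beta\le CN^{3/2}/(c_2\kappa\ell)$. If $N\le c\kappa^{1/2}\ell^{3/4}$, then $\beta\le\delta$, and the first term in Lemma 7 is at most $Cc_2$. With $c_2$ fixed, the second term is at most
$$C\,\frac{N^{(3r-1)/2}}{\kappa^r\ell^{r-1}},$$
which is small if $N\le c(\kappa^r\ell^{r-1})^{2/(3r-1)}$. This proves part 2. ∎

### 4.3. Proof of Theorem 2

We have $\sum_iR_i^\top R_i=(n-k)\hat S$. By the representation in Lemma 2, this matrix is Wishart with covariance $S$. Lemma 1 and the choice of $k$ give $4ra\|S\|\le\theta^2$ with probability $0.99$.

The range of $H$ is that of $\Sigma G$, and $\Sigma\succeq\mathbf I/2$. So with probability $0.99$,
$$\|Hu\|^2\le\frac{4\mu^2\|G^\top u\|^2}{\sigma_{\min}(G)^2}\le\frac{Ck}m.$$
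Since $a\le c$ and $m\ge C$, it follows that $u^\top Su=\mu(1-\|Hu\|^2)\ge\mu-\theta$.

Let $x$ be a unit vector in the range of $P$. By A3, its $s$ largest entries have squared norm at most $a$, and its other entries have squares at most $a/s$. Hence $\langle P,V\rangle\le2ra(1+\|V\|_1/s)$ for every feasible $V$. Also, because $0\preceq S\preceq\Sigma$,
$$S\preceq(1+\theta)(\mathbf I-P)\Sigma(\mathbf I-P)+\tfrac2\theta\|S\|P.$$
These two facts and A1 give
$$\langle S,V\rangle\le\mu-\tfrac{3\gamma}4(1-u^\top Vu)+3\theta+\tfrac\theta s\|V\|_1 .$$

In particular, the diagonal of $S$ is bounded by a constant. With probability $0.99$, all entries of $\hat S-S$ are then at most $\theta/s$ in magnitude. The negative of the objective in (4) is therefore at most $\mu-\frac{3\gamma}4(1-u^\top Vu)+3\theta$ at $V$, and at least $\mu-4\theta$ at $uu^\top$. Every minimizer thus satisfies $1-u^\top Vu\le10\theta/\gamma$. Since $\lambda_2(V)\le1/2$,
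$$\sin^2\angle(\hat u,u)\le2(1-u^\top Vu)\le\varepsilon^2.\qquad∎$$

## 5. Conclusions

We have determined, up to constant factors, how many samples are needed to recover a sparse eigenvector beneath a fixed number of dense components of unrestricted strength. The answer is governed by their localization and their number, and it identifies when the classical sample size survives. In that range, one regression step turns the task into a convex problem that can be solved over time-varying digraphs. The sharp rate for $s$ near or above $\sqrt m$, its dependence on a growing $r$ or a shrinking gap, and the best polynomial-time rate are not settled here.
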